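# On metric regularity and coherent orientation for Lipschitz functions whose nondifferentiability set has dimension at most $n-1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Fusek relates strong regularity of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R^n$ to metric regularity, coherent orientation of the B-subdifferential and the topological index. It requires directional differentiability, a piecewise smooth structure on a locally connected set and, for one implication, semismoothness. We replace all of these by one weaker assumption: the points where $f$ is not differentiable form a set of Hausdorff dimension at most $n-1$. Under this assumption, metric regularity is equivalent to coherent orientation of the B-subdifferential.

For $n\ge3$ the bound is optimal. Given any $s>n-1$, we construct a metrically regular Lipschitz function which is differentiable outside a set of dimension at most $s$ and has index one at the origin, but is not strongly regular there. The positive result is applied to semidefinite programs with $C^{1,1}$ data whose first derivatives satisfy the dimension bound.

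**Keywords:** metric regularity, strong regularity, coherent orientation, topological index, Hausdorff dimension, Kojima function.

**AMS subject classification:** 49J52, 49J53, 30C65, 90C22, 90C31.

## 1 Introduction

The Karush-Kuhn-Tucker (KKT) conditions of an optimization problem can be written as a system of nonsmooth equations by means of the Kojima function. Stability of KKT points then becomes a question about the inverse of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R^n$. Metric regularity says that this inverse is Lipschitz in a set-valued sense. Strong regularity says that it is also locally single-valued.

For smooth variational inequalities over polyhedra the two notions coincide, as shown by Dontchev and Rockafellar [6]. Motivated by semidefinite programming, Fusek [9, Theorem 3.4] proved the equivalence of three statements: strong regularity, metric regularity with index $\pm1$, and coherent orientation of the B-subdifferential with the matching index $\pm1$. He assumed that $f$ is directionally differentiable, that it is $C^1$ near each point of differentiability, and that the points where $f$ has at most two smooth pieces form a connected set in all small balls around the reference point. The passage from the third statement to the first relies on Gowda [10], cf. [19], and uses semismoothness. The central step in [9] is that metric regularity forces coherent orientation.

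More is known today. For semidefinite programs with $C^2$ data the index condition is superfluous. Chen, Chen, Sun and Zhang [4] proved this at local minimizers, and Ma and Sun [15] proved it at all KKT points and for all $C^2$-cone reducible sets. For general functions the index condition cannot be dropped, and the best results we know of go through discreteness of the preimage sets. A metrically regular Lipschitz function which is directionally differentiable everywhere is discrete [8], and discrete open mappings have a constant orientation by a theorem of Černavskiĭ and Väisälä [3], [22]. This route is used in [15], and a version for definable functions is used in [18]. Discreteness is also an assumption in the characterization of mappings of bounded length distortion as discrete Lipschitz quotients, see [16], [14] and, for the terminology, [2].

We determine, in terms of Hausdorff dimension, how much differentiability Fusek's theorem needs. It suffices that $f$ is differentiable outside a set of dimension at most $n-1$. Nothing is assumed about $f$ on this set, which may be dense and need not have $\sigma$-finite $(n-1)$-dimensional measure. Discreteness is not assumed either. Every directionally differentiable Lipschitz function qualifies. For $n\ge3$, no number larger than $n-1$ will do.

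Section 2 collects the tools. In Section 3 we show that a change of orientation forces the nondifferentiability set to have dimension at least $n-1+\varepsilon$, where $\varepsilon>0$ depends only on $n$ and on the product of the Lipschitz and regularity constants. Our main result follows from this. The principle that a separating set which is nowhere flat has excess dimension is familiar from other settings, cf. [5]. Section 4 proves the optimality of the bound, and Section 5 treats the Kojima function.

**Notation:** We assume $n\ge2$ in Sections 2–4. The closed Euclidean ball is denoted by $B(x,r)$. We write $|E|$, $\mathcal H^s(E)$ and $\dim_H E$ for Lebesgue measure, Hausdorff measure and Hausdorff dimension, and bd, cl, int, conv for boundary, closure, interior and convex hull. The sets of points where $f$ is differentiable and not differentiable are $\mathcal D_f$ and $\mathcal N_f$. On $\mathcal D_f$ we put $J_f:=\det Df$.

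## 2 Metrically regular functions

### 2.1 Metric regularity and linear openness

A locally Lipschitz function $f:\mathbb R^n\to\mathbb R^n$ is **metrically regular** at $x^0$ with constant $\kappa>0$ if there are neighborhoods $U$ of $x^0$ and $V$ of $f(x^0)$ with
$$d(x,f^{-1}(y))\le\kappa\|y-f(x)\|\qquad\forall x\in U\quad\forall y\in V.$$
It is **strongly regular** at $x^0$ if, in addition, $U$ and $V$ can be chosen so that $f^{-1}(y)\cap U$ is a singleton for all $y\in V$. The **B-subdifferential** $\partial_Bf(x^0)$ is the set of all limits of $Df(x^k)$ with $x^k\in\mathcal D_f$, $x^k\to x^0$. It is **coherently oriented** if its matrices all have positive determinants or all have negative determinants.

For an open convex set $\Omega$ and $K\ge1$, let $\mathcal F_K(\Omega)$ be the class of $K$-Lipschitz functions $f:\Omega\to\mathbb R^n$ with
$$B(f(x),r)\subset f(B(x,r))\quad\text{whenever }B(x,r)\subset\Omega.\tag{2.1}$$
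If $f$ is $L$-Lipschitz near $x^0$ and metrically regular there with constant $\kappa$, then $\kappa f\in\mathcal F_{\kappa L}(\Omega)$ for a small open ball $\Omega$ around $x^0$. For $f\in\mathcal F_K(\Omega)$ the singular values of $Df$ lie in $[1,K]$, so
$$1\le|J_f|\le K^n\quad\text{on }\mathcal D_f.\tag{2.2}$$

Property (2.1) is preserved by locally uniform limits and by the rescalings $u\mapsto(f(x+tu)-f(x))/t$. By the Arzelà-Ascoli theorem, these rescalings converge along some sequence $t\searrow0$ to a member of $\mathcal F_K(\mathbb R^n)$. We call such a limit a **blow-up** of $f$ at $x$.

The following standard criterion will be used in Section 4.

**Lemma 2.1.** *Let $f:\mathbb R^n\to\mathbb R^n$ be continuous and $c>0$. Suppose that for every $x$ there are arbitrarily small $r>0$ with*
$$B(f(x),cr)\subset f(B(x,r)).\tag{2.3}$$
*Then $d(x,f^{-1}(y))\le(2/c)\|y-f(x)\|$ for all $x,y$.*

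*Proof.* Let $z$ minimize $\|f(z)-y\|+\frac c2\|z-x\|$. If $f(z)\ne y$, then (2.3) at $z$ allows us to decrease the first term by $cr$ while the second grows by at most $cr/2$. Hence $f(z)=y$, and comparison with the value at $x$ gives the estimate. $\square$

### 2.2 The index of discrete open functions

A function is **discrete** if each of its preimage sets consists of isolated points. If $f$ is continuous and $x$ is isolated in $f^{-1}(f(x))$, the **index** $\operatorname{ind}(f,x)$ is the degree of $f$ at $f(x)$ on a small ball around $x$. Any statement about the index includes the assertion that it is defined.

We use the following facts, see [13]. A local homeomorphism has index $\pm1$. If $Df(x)$ exists and is nonsingular, then $\operatorname{ind}(f,x)=\operatorname{sgn}J_f(x)$. If $f$ is discrete and $x$ is the only preimage of $f(x)$ in $B(x,\delta)$, then
$$\operatorname{ind}(f,x)=\sum_{x'\in f^{-1}(y)\cap B(x,\delta)}\operatorname{ind}(f,x')\quad\text{for all $y$ near $f(x)$.}\tag{2.4}$$

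**Theorem 2.2.** (Černavskiĭ [3], Väisälä [22]; see [20, Section I.4]) *Let $\Omega\subset\mathbb R^n$ be open and connected, and let $f:\Omega\to\mathbb R^n$ be continuous, open and discrete. Then $\operatorname{ind}(f,\cdot)$ is positive everywhere or negative everywhere.*

**Theorem 2.3.** (Reshetnyak, see [20, Section I.4]; Martio and Väisälä [16, Lemma 4.6]) *Let $f$ be Lipschitz on an open set $\Omega\subset\mathbb R^n$, with $J_f\ge c>0$ almost everywhere. Then $f$ is open and discrete, its index is positive everywhere, and it is metrically regular at every point of $\Omega$.*

Composition with a reflection gives the corresponding statement for $J_f\le-c$.

### 2.3 Jacobians and sets of finite perimeter

Let functions $f_k$ with a common Lipschitz constant converge locally uniformly to $f$. Then $J_{f_k}\to J_f$ weakly\* in $L^\infty$, see [7, Section 8.2.4].

In Sections 2 and 3, cubes are open and parallel to the axes. Applying weak\* convergence to rescalings of a Lipschitz function $f$, we obtain for cubes $Q$
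$$\frac1{|Q|}\int_QJ_f\to J_f(x)\quad\text{if }x\in\mathcal D_f,\ x\in\operatorname{cl}Q,\ \operatorname{diam}Q\to0.\tag{2.5}$$

The perimeter $\operatorname{Per}(E,Q)$ of a measurable set $E$ in a cube $Q$ is lower semicontinuous under $L^1$ convergence of characteristic functions. We also need the following consequence of De Giorgi's structure theorem.

**Theorem 2.4.** (see [1, Theorem 3.59]) *Let $E\subset Q$, $0<|E|<|Q|$ and $\operatorname{Per}(E,Q)<\infty$. Then there is $x\in Q$ such that the characteristic functions of $(E-x)/t$ converge in $L^1_{\rm loc}$, as $t\searrow0$, to that of a half-space.*

## 3 Coherent orientation and the size of the nondifferentiability set

We first exclude a change of orientation across a hyperplane. Counting preimages by volume, as below, is a standard device for mappings of bounded length distortion, cf. [16].

**Lemma 3.1.** *No $g\in\mathcal F_K(\mathbb R^n)$ satisfies $J_g\ge1$ almost everywhere on one side of a hyperplane $P$ and $J_g\le-1$ almost everywhere on the other side.*

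*Proof.* Suppose that $g$ does. By Rademacher's theorem the restriction $g|_P$ is differentiable at some point. A blow-up of $g$ at this point satisfies the same inequalities, by weak\* convergence of Jacobians. We may therefore assume that $0\in P$ and that $g|_P$ is linear. Choose a hyperplane $P'\supset g(P)$, and let $G$ be either of the open half-spaces bounded by $P'$.

By Theorem 2.3, on each side of $P$ the function $g$ is discrete and its index has a constant nonzero sign. For $y\in G$ the closed set $g^{-1}(y)$ misses $P$, so its bounded subsets are finite. Put
$$\nu(y,r):=\sum_{x\in g^{-1}(y)\cap B(0,r)}|\operatorname{ind}(g,x)|.$$
We claim that
$$\nu(z,r+\|z-y\|)\ge\nu(y,r)\qquad\forall y,z\in G,\ r>0.\tag{3.1}$$

Let $x^1,\dots,x^q$ be the preimages of $y$ in $B(0,r)$. Choose $\delta>0$ such that each ball $B(x^i,3\delta)$ misses $P$ and contains no other preimage of $y$. For $z$ near $y$, (2.4) shows that the absolute indices of the preimages of $z$ in $B(x^i,\delta)$ add up to $|\operatorname{ind}(g,x^i)|$. By (2.1), each of these preimages is within $\|z-y\|$ of a preimage of $y$, which must be $x^i$ if $\|z-y\|\le\delta$. This proves (3.1) for $z$ near $y$.

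For $(z,r')$ near $(y,r)$, compactness shows that all preimages of $z$ in $B(0,r')$ lie in the balls $B(x^i,\delta)$. Thus $\nu(z,r')\le\nu(y,r)$, that is, $\nu$ is upper semicontinuous. Now let $z\in G$ be arbitrary. The set of $t\in[0,1]$ with
$$\nu\big(y+t(z-y),\,r+t\|z-y\|\big)\ge\nu(y,r)$$
is closed and contains $0$. By the local case its maximum is $1$, and (3.1) follows.

Since $g(\mathcal N_g)$ is a null set, for almost every $z\in G$ the number $\nu(z,r)$ simply counts the preimages in $B(0,r)$. The area formula and (3.1) give
$$\nu(y,r)\,|G\cap B(y,t)|\le\int_{B(0,r+t)}|J_g|\le K^n|B(0,r+t)|.$$
Letting $t\to\infty$ we obtain $\nu(y,r)\le2K^n$. So every point outside $P'$ has at most $2K^n$ preimages.

As $g$ is open, if a point has $q$ distinct preimages then all nearby points have at least $q$. Hence the bound holds on $P'$ too, and $g$ is open and discrete on $\mathbb R^n$. Its index takes both signs, which contradicts Theorem 2.2. $\square$

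Call a cube $Q\subset\Omega$ **balanced** for $f\in\mathcal F_K(\Omega)$ if $\left|\int_QJ_f\right|\le\frac12|Q|$. This condition passes to uniform limits, and by (2.2) it forces both orientations to occur on sets of positive measure.

**Lemma 3.2.** *There is an integer $k_0=k_0(n,K)\ge2$ with the following property. If $Q$ is a balanced cube for $f\in\mathcal F_K(\Omega)$ with side $\ell$, then for some $k\in\{2,\dots,k_0\}$ it contains $2k^{n-1}$ disjoint balanced cubes with side $\ell/k$.*

*Proof.* After rescaling, $\Omega=Q$ is the unit cube and $f$ vanishes at its center. The functions of $\mathcal F_K(Q)$ which vanish at the center and for which $Q$ is balanced form a set $\mathcal K$ that is compact in the uniform norm.

Fix $f\in\mathcal K$ and put $E:=\{J_f>0\}$. Then $0<|E|<1$. If $\operatorname{Per}(E,Q)$ were finite, we could take a blow-up $g$ of $f$ at the point given by Theorem 2.4. By (2.2) and weak\* convergence, $g$ would satisfy the inequalities excluded in Lemma 3.1. Hence $\operatorname{Per}(E,Q)=\infty$.

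Divide $Q$ into $k^n$ equal cubes, and let $E_k$ be the union of those on which $J_f$ has a positive integral. By Lebesgue's differentiation theorem and (2.2), the characteristic functions of $E_k$ converge in $L^1$ to that of $E$. Thus $\operatorname{Per}(E_k,Q)\to\infty$.

Choose $k$ with $\operatorname{Per}(E_k,Q)\ge8n$. There are then at least $8nk^{n-1}$ pairs of grid cubes with a common facet such that exactly one cube of the pair belongs to $E_k$. Each pair shares a cube with fewer than $4n$ other pairs, so we can select $2k^{n-1}$ disjoint pairs. Within each selected pair, slide one cube onto the other. At some position the integral of $J_f$ is zero.

The $2k^{n-1}$ cubes so obtained are disjoint. They remain balanced for all functions in a neighborhood of $f$ in $\mathcal K$. Finitely many such neighborhoods cover $\mathcal K$, which gives $k_0$. $\square$

**Theorem 3.3.** *For every $K\ge1$ there is $\varepsilon=\varepsilon(n,K)>0$ such that the following holds. If $f\in\mathcal F_K(\Omega)$ and $J_f$ takes both signs on $\mathcal D_f$, then*
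$$\mathcal H^{n-1+\varepsilon}(\mathcal N_f)>0.$$

*Proof.* Define $\varepsilon$ by $k_0^\varepsilon=2$ and put $s:=n-1+\varepsilon$. Take points $x,x'\in\mathcal D_f$ with $J_f(x)>0>J_f(x')$, and slide the center of a small cube from $x$ to $x'$. By (2.5) we meet a balanced cube $Q_0$ with closure in $\Omega$. After rescaling, its side is $1$.

Repeated application of Lemma 3.2 produces a tree of balanced cubes with root $Q_0$. Each infinite branch determines one point, the intersection of the closures of its cubes. By (2.2) and (2.5), this point lies in $\mathcal N_f$.

Give $Q_0$ mass one, and divide the mass of each cube equally among its children. This defines a probability measure on the branches. Its image $\mu$ is carried by a compact subset of $\mathcal N_f$. Since $(2k^{n-1})^{-1}\le k^{-s}$ for $k\le k_0$, a cube of the tree with side $\ell$ has mass at most $\ell^s$.

Given $r\in(0,1)$, stop each branch at its first cube with side at most $r$. The stopping cubes are disjoint and have sides in $(r/k_0,r]$. A set of diameter at most $r$ therefore meets the closures of at most $M$ of them, where $M$ depends only on $n$ and $k_0$. Its $\mu$-measure is thus at most $Mr^s$. It follows that $\mathcal H^s(\mathcal N_f)>0$. $\square$

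We can now prove the main result. Part (a) is a direct consequence of the classical Theorems 2.2 and 2.3. The new assertion is part (b).

**Theorem 3.4.** *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and $x^0\in\mathbb R^n$. Consider the conditions*

- (i) *$f$ is strongly regular at $x^0$,*
- (ii) *$f$ is metrically regular at $x^0$ and $|\operatorname{ind}(f,x^0)|=1$,*
- (iii) *$\partial_Bf(x^0)$ is coherently oriented and $\operatorname{ind}(f,x^0)$ equals the common sign of its determinants.*

(a) *We have* (i) $\Leftrightarrow$ (iii) $\Rightarrow$ (ii)*. Moreover, coherent orientation of $\partial_Bf(x^0)$ implies metric regularity at $x^0$.*

(b) *Suppose that*
$$\dim_H(\mathcal N_f\cap U)\le n-1\quad\text{for some neighborhood $U$ of $x^0$.}\tag{3.2}$$
*Then $f$ is metrically regular at $x^0$ if and only if $\partial_Bf(x^0)$ is coherently oriented, and* (i), (ii), (iii) *are equivalent.*

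*Proof.* (a) Let $\partial_Bf(x^0)$ be coherently oriented, say with positive determinants. As $Df$ is locally bounded, there is $c>0$ with $J_f\ge c$ at all points of $\mathcal D_f$ near $x^0$. By Theorem 2.3, near $x^0$ the function $f$ is metrically regular and discrete, and its index is positive. If also $\operatorname{ind}(f,x^0)=1$, the sum in (2.4) has exactly one term. Hence (iii) implies (i).

If (i) holds, then $f$ is a homeomorphism near $x^0$, and (ii) follows. By Theorem 2.2 the index is constant near $x^0$. So at nearby points of $\mathcal D_f$ we have $\operatorname{sgn}J_f=\operatorname{ind}(f,x^0)$, and $|J_f|\ge\kappa^{-n}$ by (2.2). This gives (iii).

(b) Let $f$ be metrically regular at $x^0$. Then $\kappa f\in\mathcal F_K(\Omega)$ for some $\kappa$, $K$ and an open ball $\Omega\subset U$ around $x^0$. By (3.2) and Theorem 3.3, $J_f$ has one sign on $\mathcal D_f\cap\Omega$. Since $|J_f|\ge\kappa^{-n}$ there, $\partial_Bf(x^0)$ is coherently oriented. By Theorem 2.3 the index at $x^0$ exists and has the same sign. Thus (ii) implies (iii), and (a) supplies the remaining implications. $\square$

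**Remark:** If $f$ has Lipschitz constant $L$ near $x^0$ and is metrically regular there with constant $\kappa$, the proof needs only $\mathcal H^{n-1+\varepsilon(n,\kappa L)}(\mathcal N_f\cap U)=0$. Our compactness argument gives no explicit value of $\varepsilon$.

**Corollary 3.5.** *The conclusions of Theorem 3.4(b) hold if, near $x^0$, the locally Lipschitz function $f$ has one of the following properties:*

1. *it is directionally differentiable outside a set of Hausdorff dimension at most $n-1$,*
2. *its derivative $Df$ has bounded variation.*

*Proof.* Nekvinda and Zajíček [17] proved that the points where a Lipschitz function has all one-sided directional derivatives, but is not differentiable, are covered by countably many Lipschitz hypersurfaces. This gives (3.2) in the first case.

A Lipschitz function is differentiable at every Lebesgue point of its derivative. The non-Lebesgue points of a function of bounded variation form a set of $\sigma$-finite $\mathcal H^{n-1}$ measure [1, Theorem 3.78]. This gives (3.2) in the second case. $\square$

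The first case, with an empty exceptional set, already contains [9, Theorem 3.4].

## 4 Optimality of the dimension bound

We work in $\mathbb R^3$. A piecewise linear (PL) function is not open along a fold, where its orientation changes. We shall cover every fold by small tiles which supply the missing values. The function inside a tile has further folds, and these are treated in the same way.

The cutting and pasting operations below are standard in the theory of branched covers. For constructions of Lipschitz mappings by self-similar repetition of PL branched covers, see [11].

### 4.1 The tile

A PL function is **positive** if it is injective and orientation preserving on each tetrahedron of a triangulation. By Theorem 2.3 it is then open in the interior of its domain. We use the basic facts on PL balls from [21, Chapter 3]. In particular, two balls glued along a boundary disc form a ball. We also use the *disc theorem*: two orientation preserving PL embeddings of a ball into a connected open set differ by a PL homeomorphism with compact support in that set.

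Suppose that two regions of $\mathbb R^3$, called *sheets*, contain the same flat polygon. To **cross-glue** them, we take disjoint copies, cut both along the polygon, and attach each bank of the cut to the opposite bank in the other sheet. The projection to $\mathbb R^3$ is positive, with two-fold branching along the rim of the cut.

Put $\eta:=1/100$ and
$$S:=[-1,1]^2\times\{0\},\qquad R:=[-2,2]^2\times[-3\eta,3\eta],$$
$$C:=\operatorname{conv}\big(S\cup([-0.95,0.95]^2\times\{3\eta\})\big),\qquad\Sigma:=[-\tfrac12,\tfrac12]\times\{0\}\times[\tfrac32\eta,3\eta].$$
Cross-glue $R$ and $C$ along $\Sigma$. The rectangle $\Sigma$ meets the boundary of either sheet exactly in its top edge, and the branch arc consists of its other three edges. Each cut sheet is a ball whose two banks form a boundary disc. The result is therefore a PL ball $X$. Its boundary contains $S$, the bottom of the sheet $C$.

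Let $T:=\operatorname{conv}(S\cup\{(0,0,1)\})$. Identify this pyramid with $X$ by a PL homeomorphism which is the identity on $S$. The projection becomes a positive function
$$\tau:T\to R,\qquad\tau(T)=R,\qquad\tau|_S=\mathrm{id}.$$
We may assume that the vertices of a triangulation for $\tau$ and their images are rational. Indeed, make the identification simplicial and move the vertices slightly to rational points within their faces, in the same way on both copies of $S$.

For $b\ge1$ put $\Lambda:=\operatorname{diag}(1,1,b)$ and $T^*:=\Lambda T$. For a function $g$ on $T$ put $g^*:=g\circ\Lambda^{-1}$.

### 4.2 A replacement lemma

**Lemma 4.1.** *Let $s>2$. There are $b,M\ge1$ such that the following holds for both $g=\mathrm{id}_T$ and $g=\tau$. There is a Lipschitz function $\hat g:T^*\to g(T)$ which equals $g^*$ on $\operatorname{bd}T^*$ and is locally PL in $\operatorname{int}T^*$, with finitely many different linear parts. There is also a locally finite family in $\operatorname{int}T^*$ of closed **negative boxes** $W^*$ and **tiles** $T_u=\varphi_u(T^*)$, with pairwise disjoint interiors, such that:*

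- (a) *$\hat g$ is an orientation reversing isometry on each negative box and is positive outside these boxes. On $T_u$ it equals $\sigma_u\circ\tau^*\circ\varphi_u^{-1}$, where $\varphi_u$ and $\sigma_u$ are orientation preserving similarities with the same ratio $\lambda_u$. The boundary of each negative box is a union of **bases** $\varphi_u(S)$.*
- (b) *$\sum_u\lambda_u^s\le\frac12$.*
- (c) *For $x\in\operatorname{int}T^*$ there is a negative box $W^*\subset B(x,M\,d(x,\operatorname{bd}T^*))$ with $g^*(x)\in\hat g(W^*)$.*
- (d) *For $x\in T_u$ there is a negative box $W^*\subset B(x,M\lambda_u)$ with $\sigma_u(R)+B(0,\lambda_u/M)\subset\hat g(W^*)$.*
- (e) *If $g=\tau$, then for $x\in S$ and $0<r\le1$ there is a negative box $W^*\subset B(x,Mr)$ with $B(x,r/M)\subset\hat g(W^*)$.*

*Proof.* Write $\delta(x):=d(x,\operatorname{bd}T)$. We first insert folds into $g$, then attach copies of $\tau$ along them, and finally move everything into the required position.

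*Step 1: Sites.* A *site* $i$ will consist of a scale $\rho_i\in\{1,\frac12,\frac14,\dots\}$, a closed box $A_i\subset\operatorname{int}g(T)$ and a connected open set $V_i\subset\operatorname{int}T$ with $g(V_i)\subset\operatorname{int}A_i$. Distinct sites are *neighbors*, written $i\sim j$, if $V_i\cap V_j\ne\emptyset$. We construct sites such that
$$\operatorname{bd}A_i\subset\bigcup_{j\sim i}\operatorname{int}A_j\qquad\text{for all }i.\tag{4.1}$$

Let $L\in\mathbb N$ be a Lipschitz constant of $g$. For each scale $\rho$ and each $x\in T\cap\rho\mathbb Z^3$ with $M_0\rho\le\delta(x)\le4M_0\rho$, define an *ordinary site* as follows. Its box is $A:=g(x)+2L\rho[-1,1]^3$, and $V$ is the component of $g^{-1}(\operatorname{int}A)$ containing $x$.

As $g$ is affine and invertible on each of finitely many tetrahedra, $\operatorname{diam}V\le M_1\rho$ with $M_1$ independent of $M_0$. Take $M_0:=2M_1+10L$. Then $B(x,\rho)\subset V$ and $\operatorname{cl}V\subset\operatorname{int}T$, and the sets $V$ cover $\operatorname{int}T$. The set $g(V)$ is open and closed in $\operatorname{int}A$, so $g(\operatorname{cl}V)=A$. Every point of $\operatorname{cl}V$ lies in some $V_j$, which then meets $V$. This proves (4.1) for ordinary sites.

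If $g=\tau$, we add a *square site* for every dyadic subsquare $z+\rho S$ of $S$. Put
$$A_0:=[-1.1,1.1]^2\times[-2\eta,2\eta],\qquad\Gamma:=(-0.9,0.9)^2\times(\eta/2,2\eta).$$
The box of this site is $z+\rho A_0$. For $\rho<1$, its set $V$ is the copy of $z+\rho\Gamma$ in the sheet $C$, which misses the cut. For $\rho=1$, it is the union of $\tau^{-1}(\Gamma)$ and the copy of $\operatorname{int}A_0\setminus\Sigma$ in the sheet $R$.

For $\rho=1$ we have $\operatorname{cl}V\subset\operatorname{int}T$ and $\tau(\operatorname{cl}V)=A_0$, so (4.1) follows as before. For $\rho<1$, the site of the parent square is a neighbor whose box contains $z+\rho A_0$ in its interior. Thus (4.1) holds for all sites.

For every site, the edges of $A_i$, the diameter of $V_i$ and the values of $\delta$ on $V_i$ are comparable to $\rho_i$. There are $O(\rho^{-2})$ sites of scale $\rho$.

*Uniformity of the choices.* For a constant $N$, the $N$-*vicinity* of a site $i$ is
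$$\{x\in T\mid d(x,V_i)\le N\rho_i,\ \delta(x)\ge\rho_i/N\}.$$
For fixed $N$, each vicinity meets a bounded number of others, all of comparable scale. We say that data are of *finite type* if, for every $N$, only finitely many configurations occur in the $N$-vicinities, up to translations, after source and target are both rescaled by $1/\rho_i$. The function $g$ and the sites are of finite type. This is because $g$ is rational and the sites are dyadic, so that the planes occurring in a rescaled vicinity have integer equations with bounded coefficients.

Below we make, in finitely many stages, finitely many PL choices for each site. Each choice depends on and affects only a vicinity of that site. At each stage we divide the sites into finitely many classes, with disjoint vicinities within a class. We treat the classes in turn and make the same choice for equivalent configurations. This preserves finite type. In particular, "sufficiently small" will always mean a uniform fraction of the scale.

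*Step 2: Folds.* Let $\chi$ be an integer which depends only on the sites and is specified in Step 4. For every site $j$, every neighbor $i$ of $j$ and every $c\in\{1,\dots,\chi\}$, form a box $W=W(j,i,c)$ by dilating $A_j$ about its center by a factor in $(1,1.01)$. We say that $W$ *belongs to* $j$ and *serves* $i$. Choose the factors to be distinct for fixed $j$, and so close to $1$ that
$$W\subset g(T),\qquad\operatorname{bd}W\subset\bigcup_{l\sim j}\operatorname{int}A_l.\tag{4.2}$$

For $W=W(j,i,c)$ choose a point $q_W\in V_i\cap V_j$ in the interior of a tetrahedron. Choose these points distinct and in general position, in the following sense. If $W'$ belongs to a site at most two neighbor steps from $j$, then $g(q_W)\notin\operatorname{bd}W'$, and $g(q_W)\ne g(q_{W'})$ unless $W'=W$.

Whenever $W$ belongs to a site $i$ and $W'$ serves $i$, both $q_W$ and $q_{W'}$ lie in $V_i$. Join them by a polygonal arc in $V_i$. It can be chosen to avoid the branch arc of $g$, the other points $q_{W''}$ and, except at its start, the finite set $g^{-1}(g(q_W))$.

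Next choose small disjoint cubes $Q_W$ around the points $q_W$, on which $g$ is affine and which these arcs meet only in their end segments. Choose small triangles $\Delta_W\subset\operatorname{int}g(Q_W)$, centered at $g(q_W)$ and transversal to the images of these segments. We take them so small that the general position conditions persist for the triangles, and that the image of an arc starting at $q_W$ never returns to $\Delta_W$.

Glue two copies $W^+,W^-$ of $W$ along their boundaries. This gives a 3-sphere which projects onto $W$. Identify $Q_W$ with $g(Q_W)$ and cross-glue it with $W^+$ along $\Delta_W$. The result is the connected sum of a ball and a sphere, so we may identify it with $Q_W$ by a PL homeomorphism fixing the boundary.

Doing this for all $W$ changes $g$ into a function $g_1$ on $\operatorname{int}T$. It maps each sheet $W^-$ homeomorphically onto $W$, reversing orientation, and it is positive elsewhere. We call the part of the domain coming from the original $T$ the *old sheet*.

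For $W,W'$ as above, take the image of the arc from $q_W$ to $q_{W'}$. Let it start at the rim of $\Delta_W$ instead of the center, and prolong it slightly through $\Delta_{W'}$. We obtain a *guide path* in $\operatorname{int}A_i$ with two lifts under $g_1$ from the branch point at its start. One lift stays in $W^+$. The other runs through the old sheet and ends in $W'^+$. Neither meets another branch point.

*Step 3: The choice of $b$.* To each $W$ we assign a horizontal closed square $P_W\subset\operatorname{int}T$.

- For an ordinary site with data $x,\rho$, the square has half-side $3L\rho$ and its center is within $\rho$ of $x$.
- For a square site, it is $z+\rho([-0.85,0.85]^2\times\{t\})$ with $t\in(\frac1{20},\frac1{10})$.

By varying the heights we make these squares disjoint.

There is a box $W^*$, congruent to $W$ and concentric with $\Lambda P_W$, whose vertical projection lies inside that square. For ordinary sites this is clear. For square sites, stand the flat box upright along a diagonal of the square. It fits because $1.01(1.1+2\eta)/\sqrt2<0.85$.

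The set $\Lambda^{-1}W^*$ lies within $O(\rho/b)$ of $P_W$. Fix $b$ so large that, for both choices of $g$, the boxes $W^*$ are disjoint and lie in $\operatorname{int}T^*$. Nothing chosen so far depends on the large integer $m$ introduced next.

*Step 4: Cells.* Let $W$ belong to the site $i$. Its edges are in the ratio $1:1:1$ or $55:55:1$. Divide $\operatorname{bd}W$ into equal squares $u$, called *cells*, whose side is $1/m$ times the shortest edge. Let $\sigma_u$ be an orientation preserving similarity with $\sigma_u(S)=u$ and $\sigma_u(C)\subset W$. Its ratio $\lambda_u$ is comparable to $\rho_i/m$. Put
$$E:=[-\tfrac34,\tfrac34]\times[-\tfrac14,\tfrac14]\times[\eta,4\eta],\qquad R_u:=\sigma_u(R\cup E).$$
Let $C_u$ be the copy of $\sigma_u(C\cup E)$ in $W^+$. The sides of $C$ have slope less than one, so different sets $C_u$ meet only in common boundary points of their cells.

There is a constant $M_2\ge1$, depending only on the sites, such that $\lambda_u\ge\rho_i/(M_2m)$, $\operatorname{diam}R_u\le M_2\rho_i/m$, and the scales of neighbors differ by a factor of at most $M_2$. Color the cells of $W$ so that distinct cells $u,v$ of the same color satisfy
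$$d(R_u,R_v)>10M_2^3\rho_i/m.\tag{4.3}$$
A greedy coloring needs a number of colors bounded in terms of $M_2$ alone. This bound is our $\chi$. For large $m$, (4.3) also holds for cells of different boxes belonging to $i$, since these boxes have disjoint boundaries.

By (4.2), for large $m$ each $R_u$ lies in $\operatorname{int}A_j$ for some $j\sim i$. Choose such a $j$, let $c$ be the color of $u$, and put $W':=W(j,i,c)$. We *reserve* for $u$ the copy $\tilde R_u$ of $R_u$ in $W'^+$. The reserved sets are disjoint by (4.3). For large $m$ they miss all cuts and all sets $C_v$.

*Step 5: Connecting arcs.* Keep the notation of Step 4. Let $W^\circ$ be the open box of points of $W$ at distance more than $4\eta\lambda_u$ from $\operatorname{bd}W$. The point $p_u:=\sigma_u(0,0,4\eta)$ lies in a face of $W^\circ$ and in $\operatorname{int}A_j$.

We claim that for large $m$ there is a polygonal path $\beta_u$ in $W^\circ\cup\{p_u\}$, from the rim of $\Delta_W$ to $p_u$, with the following properties. Its two lifts end in $C_u$ and $\tilde R_u$, respectively. Apart from their endpoints, they meet no branch point, no set $C_v$ and no reserved set.

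Start with the guide path for $W,W'$. Continue along a segment to $p_u$, going around $\Delta_W$ and $\Delta_{W'}$ if necessary. Except for $p_u$, the path lies in $W^\circ$, and the continuation keeps a distance from $\operatorname{bd}W'$ which does not depend on $m$. So the lifts have the right endpoints, and they avoid the branch points and the sets $C_v$.

It remains to avoid the sets reserved in $W^+$ and in $W'^+$. Among the latter, we may ignore those coming from $W$ or from a larger box of the site $i$, as their images miss $W^\circ$. The images of the remaining sets form two families. They keep a distance independent of $m$ from $\operatorname{bd}W$, $\Delta_W$ and $\Delta_{W'}$. With $a:=M_2^2\rho_i/m$, their members have diameter at most $a$. By (4.3), members of the same family are more than $10a$ apart.

Enclose each member in a ball of radius $a$ centered at one of its points. If two of these balls meet, replace them by one ball of radius $3a$ around the center from the first family. The resulting balls are disjoint. Let the path go around each ball that it meets. For large $m$ these detours stay in $W^\circ$, and they are so small that they lift near the previous lifts. This proves the claim.

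By general position we may assume that each $\beta_u$ is a simple arc starting in the interior of an edge of $\Delta_W$, and that the lifts for different cells are disjoint.

*Step 6: Creating the tiles.* Let $U_u$ be the PL ball formed by $\sigma_u(E)$ and a thin tube along $\beta_u$, with the starting point in its interior. Let $\tilde U_u$ consist of the tube around the two lifts and the copies of $\sigma_u(E)$ in $C_u$ and $\tilde R_u$. Then $g_1:\tilde U_u\to U_u$ is a two-fold cover, branched over a short segment $\gamma$ of the rim of $\Delta_W$. For thin tubes, the sets $C_u\cup\tilde U_u\cup\tilde R_u$ meet each other only in common boundary points of cells.

Pull the middle of $\gamma$ through the tube into $\sigma_u(E)$. This finger move gives a PL homeomorphism $\theta_u$ of $U_u$, fixed on the boundary, such that $\theta_u(\gamma)\cap\sigma_u(R)$ is the three-edge branch arc of $\sigma_u(\Sigma)$. Define $g_2:=\theta_u\circ g_1$ on each $\tilde U_u$, and $g_2:=g_1$ elsewhere. No orientation is changed.

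Let $X_u$ be the part of $C_u\cup\tilde U_u\cup\tilde R_u$ which $g_2$ maps into $\sigma_u(R)$. Over the box $\sigma_u(E\cap R)$, it is the two-fold cover branched along the three-edge arc. This cover is unique, so it is the one obtained by cross-gluing along $\sigma_u(\Sigma)$. The bottom and sides of the box have two lifts, to which the copies of $\sigma_u(C\setminus E)$ and $\sigma_u(R\setminus E)$ are attached, respectively. Hence $X_u$ is a copy of $X$. That is, there is a PL homeomorphism
$$\xi_u:T\to X_u\quad\text{with}\quad g_2\circ\xi_u=\sigma_u\circ\tau,\tag{4.4}$$
which takes $S$ to the copy of $u$ in $\operatorname{bd}W^-$.

Put $Y_W:=W^-\cup\bigcup_uX_u$, where $u$ runs through the cells of $W$. Attaching the sets $X_u$ one at a time along their base discs shows that $Y_W$ is a PL ball. These balls are pairwise disjoint.

*Step 7: Positioning.* Let $\iota_W:W^*\to W$ be an orientation reversing isometry. For a cell $u$ of $W$ put
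$$\varphi_u(x_1,x_2,x_3):=\iota_W^{-1}\sigma_u(x_1,x_2,-x_3).$$
The pyramids $T_u=\varphi_u(T^*)$ stand on the faces of $W^*$, point outwards and meet only at the boundaries of their bases. Their heights are $b\lambda_u$. So for large $m$ the balls $Y_W^*:=W^*\cup\bigcup_uT_u$ are disjoint and lie in $\operatorname{int}T^*$.

Each site has $O(m^2)$ cells. Therefore
$$\sum_u\lambda_u^s\le O(m^{2-s})\sum_{k\ge0}2^{(2-s)k},$$
with a constant independent of $m$. Fix $m$ so large that (b) and all the preceding requirements hold.

The maps $\iota_W:W^*\to W^-$ and $\xi_u\circ\Lambda^{-1}\circ\varphi_u^{-1}:T_u\to X_u$ agree on the bases. They combine to an orientation preserving PL homeomorphism $\zeta_W:Y_W^*\to Y_W$. We claim that there is a PL homeomorphism $\psi$ of $\operatorname{int}T$, of finite type, with $\psi\circ\Lambda^{-1}=\zeta_W$ on every $Y_W^*$.

Join an interior point of $\Lambda^{-1}Y_W^*$ to an interior point of $Y_W$ by an arc in a vicinity of the site. By general position these arcs are disjoint. Choose thin connected neighborhoods $O_W^1$, $O_W^2$, $O_W^3$ of $\Lambda^{-1}Y_W^*$, of the arc and of $Y_W$, such that each of the three families is disjoint. Now apply the disc theorem three times, each time simultaneously for all $W$:

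1. Within $O_W^1$, move the ball $\Lambda^{-1}Y_W^*$ into $O_W^1\cap O_W^2$.
2. Within $O_W^2$, move it into $O_W^2\cap O_W^3$.
3. Within $O_W^3$, move it onto $Y_W$ with the prescribed parametrization.

The composition is $\psi$.

Define $\hat g:=g_2\circ\psi\circ\Lambda^{-1}$ on $\operatorname{int}T^*$. By finite type it has finitely many linear parts, so it is Lipschitz on this convex set. Every change was of the size of the local scale, so $\|\hat g-g^*\|=O(d(\cdot,\operatorname{bd}T^*))$. Hence $\hat g$ extends by $g^*$ to the boundary. Its values lie in $g(T)$ by (4.2), and (a) follows from (4.4).

Finally, if $W$ belongs to $j$, then $\hat g(W^*)=W$ contains a neighborhood of $A_j$ of radius comparable to $\rho_j$, and $W^*$ lies within $O(\rho_j)$ of $\Lambda V_j$. For (c), take an ordinary site $j$ with $\Lambda^{-1}x\in V_j$. For (d), take the site $j$ chosen in Step 4, recalling that $m$ is now fixed. For (e), take the site of a dyadic square containing $x$ with scale in $(r/2,r]$. $\square$

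### 4.3 The counterexample

**Theorem 4.2.** *Let $n\ge3$ and $s>n-1$. There is a Lipschitz function $f:\mathbb R^n\to\mathbb R^n$, metrically regular at every point, such that*

- (i) *$\dim_H\mathcal N_f\le s$,*
- (ii) *$Df(0)$ exists and is the identity, so that $\operatorname{ind}(f,0)=1$,*
- (iii) *$\partial_Bf(0)$ contains matrices with determinants of both signs, and $f$ is not strongly regular at $0$.*

*Proof.* First let $n=3$, and apply Lemma 4.1. Put $f_0:=\Lambda^{-1}$ on $\mathbb R^3$ and call $T^*$ the tile of generation $0$. Define $f_1$ by replacing $f_0$ on $T^*$ with $\widehat{\mathrm{id}}$. Its tiles form generation $1$. For $k\ge1$, the function $f_k$ has the form $\sigma\circ\tau^*\circ\varphi^{-1}$ on each tile $\varphi(T^*)$ of generation $k$. Replace it there by $\sigma\circ\hat\tau\circ\varphi^{-1}$ to obtain $f_{k+1}$ and the tiles of generation $k+1$.

Each replacement preserves the boundary values, and $\sigma$ and $\varphi$ have the same ratio. So the functions $f_k$ have a common Lipschitz constant. By (b), the $s$-th powers of the ratios in generation $k$ add up to at most $2^{-k}$. Thus $f_k$ converges uniformly to a Lipschitz function $f_\infty$. The values on a negative box or on the boundary of a tile never change after its creation. Since $\hat\tau(T^*)\subset R$, a tile of generation $k\ge1$ is mapped by $f_\infty$ into the corresponding box $\sigma(R)$.

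We verify (2.3) for $f_\infty$ with one constant $c$. Note first that (2.3) holds for $f_k$ and all small $r$ at any point near which $f_k$ is PL with a single orientation. Indeed, $f_k$ is open there, it is affine on short rays from that point, and the singular values of its linear parts have a positive lower bound independent of $k$. Points outside $T^*$ need no argument.

If $x$ lies in tiles of all generations, then (d) gives (2.3) for arbitrarily small radii, with $c=M^{-2}$. Otherwise, let $k$ be the last generation with a tile containing $x$. There are three cases.

1. The point $x$ is interior to that tile. Then $f_\infty=f_{k+1}$ near $x$, by local finiteness. By (a), $x$ is not on the boundary of a negative box, so $f_{k+1}$ is PL with a single orientation near $x$.
2. We have $k\ge1$, and $x$ lies in the base of a tile of generation $k$. Then (e) gives (2.3), because $\tau^*$ is the identity on $S$.
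3. The point $x$ is any other boundary point of a tile of generation $k$. Then $f_k$ is positive and PL near $x$, and $f_k(x)=f_\infty(x)$. Let $x'\in B(x,r)$. If $x'$ is not interior to a tile of generation $k$, then $f_k(x')=f_\infty(x')$. If it is, its distance from the boundary of that tile is at most $r$, and (c) gives a point within $Mr$ of $x'$ where $f_\infty$ takes the value $f_k(x')$. Hence $f_k(B(x,r))\subset f_\infty(B(x,(M+1)r))$, and (2.3) follows.

The points lying in tiles of all generations form an $\mathcal H^s$-null set, by (b). Every other point of $\mathcal N_{f_\infty}$ lies on the boundary of a tile or on a face of one of countably many tetrahedra. Thus $\dim_H\mathcal N_{f_\infty}\le s$.

The function $\Lambda\circ f_\infty$ is the identity outside $T^*$. After rescaling we obtain a function $\Phi$ which is the identity outside a compact subset of $\operatorname{int}B(0,1)$. It is Lipschitz, satisfies (2.3) and is affine with negative determinant on some box. It is surjective by Lemma 2.1, and it maps $B(0,1)$ onto itself.

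Put $a_k:=(2^{-k},0,0)$ for $k\ge1$. Define
$$f(x):=a_k+8^{-k}\Phi\big(8^k(x-a_k)\big)\quad\text{on the disjoint balls }B(a_k,8^{-k}),$$
and $f(x):=x$ elsewhere. Then $f$ is Lipschitz and satisfies (i). Since $f(x)-x=O(\|x\|^3)$, it satisfies (ii). Condition (2.3) holds away from $0$. It also holds at $0$, because each of the balls is mapped onto itself. So $f$ is metrically regular everywhere by Lemma 2.1.

The set $\partial_Bf(0)$ contains the identity and a matrix with negative determinant. By Theorem 3.4(a), $f$ is not strongly regular at $0$.

For $n>3$, take the three-dimensional function $\tilde f$ for the exponent $s-n+3$, and put $f(x,t):=(\tilde f(x),t)$ on $\mathbb R^3\times\mathbb R^{n-3}$. $\square$

**Remark:** For $n\ge3$ both conclusions of Theorem 3.4(b) therefore fail if $n-1$ is replaced by any larger number in (3.2). Moreover, the best exponent $\varepsilon(n,K)$ in Theorem 3.3 tends to zero as $K\to\infty$. We make no such claim for $n=2$, where Lipschitz quotient mappings are known to be discrete [2].

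## 5 An application to nonlinear semidefinite programming

Let $\mathbb S^p$ be the space of symmetric $p\times p$ matrices. Let $Z_+$ and $Z_-$ be the projections of $Z\in\mathbb S^p$ onto the positive and negative semidefinite cones. We study the program
$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad G(x)\preceq0,$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $G:\mathbb R^n\to\mathbb S^p$ are of class $C^{1,1}$, that is, they have locally Lipschitz derivatives. Its Kojima function is the locally Lipschitz function
$$F(x,y,Z):=\begin{pmatrix}Df(x)+[Dh(x)]^Ty+[DG(x)]^*Z_+\\ h(x)\\ G(x)-Z_-\end{pmatrix}.$$
The next theorem extends [9, Theorems 4.8 and 4.9], where the data are of class $C^2$. Under its assumptions $F$ need not be directionally differentiable.

**Theorem 5.1.** *Let $f,h,G$ be of class $C^{1,1}$ and $w^0=(x^0,y^0,Z^0)$. Suppose that, near $x^0$, the data are twice differentiable outside a set $N$ with $\dim_HN\le n-1$. Then $F$ is metrically regular at $w^0$ if and only if $\partial_BF(w^0)$ is coherently oriented. Moreover, conditions* (i), (ii), (iii) *of Theorem 3.4 are equivalent for $F$ at $w^0$.*

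*Proof.* The two projections are differentiable at every nonsingular matrix, see [9, Lemma 4.6]. Hence, near $w^0$,
$$\mathcal N_F\subset(N\times\mathbb R^m\times\mathbb S^p)\cup\{(x,y,Z)\mid\det Z=0\}.$$
Both sets have Hausdorff dimension at most $n+m+\frac{p(p+1)}2-1$. So Theorem 3.4(b) applies. $\square$

For $C^2$ data the index condition can be omitted at zeros of $F$, by [15]. For $C^{1,1}$ data it is known that metric regularity alone does not give strong regularity, cf. [12]. The following simple example shows this within the scope of Theorem 5.1.

**Example 5.2.** Let $n=2$, $p=1$ and $G\equiv-1$, with no equality constraints. Let $f=r^2\cos3\vartheta$ in polar coordinates. This function is $C^{1,1}$ and is smooth outside the origin, where
$$\det D^2f=-14\cos^23\vartheta-9\sin^23\vartheta\le-9.$$
Near its zero $(0,-1)$ the Kojima function is $F(x,Z)=(Df(x),-1-Z)$. Its B-subdifferential is coherently oriented, so $F$ is metrically regular there. It is not strongly regular, since $Df(-x)=Df(x)$. $\square$
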